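# Can Generic RNN and LSTM have Long Memory?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2020) argued that time series generated by an RNN or an LSTM are geometrically ergodic, and therefore have short memory. Their proof needs noise in the hidden state, which these networks do not have, and the statement is false in general. Other results assume contraction or add such noise to the model. We show that neither is needed for almost all weights. For RNNs and LSTMs of any width and depth, with weights outside an explicit closed null set, every stationary autocovariance is a periodic sequence plus an exponentially small term. The weights may be arbitrarily large, and the output noise only needs a density and a finite variance. With one layer and noise of full support, the process is geometrically ergodic. Examples show that the periodic term is unavoidable from two layers on, and that exceptional weights allow every memory parameter $d\in(0,1/2)$.

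## 1. Introduction

Recurrent networks are standard models for dependent data, so it matters which kinds of dependence they can generate. Zhao et al. (2020) studied this question by adding i.i.d. errors to the output of a network and feeding the result back as the next input. Their main theorem asserts that the resulting Markov chain is geometrically ergodic if its transition function satisfies $\|\mathcal M(x)\|\le a\|x\|+b$ with $a<1$. They concluded that RNN and LSTM have short memory.

Their proof treats the noise vector $(\varepsilon^{(t)},0)$ as having a positive density on the whole state space. It has no density there, since the hidden coordinates receive no noise. The gap cannot be closed: the unit $h^{(t+1)}=\tanh(4h^{(t)})$ satisfies their hypotheses and keeps its initial sign forever.

There are two familiar ways around this difficulty. One is to restrict the weights so that the network contracts. The other is to inject noise into the hidden state. The first excludes networks that can be chaotic, as trained LSTMs can (Laurent & von Brecht, 2017), and the second changes the model.

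We keep the original model and put no bound on its weights. The main step is to show that even a scalar error spreads, in finitely many steps, into every hidden and cell direction of every layer. Our contributions are as follows.

- We give a valid form of the general theorem of Zhao et al., in which a rank condition replaces the missing noise. Under that condition we characterize geometric ergodicity (Theorem 1).
- We prove the rank condition for stacked RNNs and LSTMs, at every initial state, under explicit conditions that hold for almost all weights (Theorem 2).
- We deduce our main result: almost no RNN or LSTM, of any depth, has an ergodic stationary solution with long memory (Theorem 3).
- We show that the result can be extended neither to all weights nor to geometric ergodicity of deep networks (Theorem 4).

### 1.1 Related Work

**Stability through contraction.** Miller & Hardt (2019) studied contractive recurrent models, and Bonassi et al. (2023) gave weight conditions for the stability of deep LSTMs. Song (2026) derived exponential memory bounds from uniform contraction. The ergodic theorems for observation-driven models of Douc et al. (2013) and Doukhan & Neumann (2019) also use contraction conditions.

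**Ergodicity through nondegenerate noise.** Leisch et al. (1998) treated feed-forward autoregressions, which have no recurrent hidden state. Following Zhao et al., Pathak & Chakraborty (2026) proved geometric ergodicity of LSTM-based processes after adding noise to the network state. Goswami et al. (2026) considered echo state networks with reservoir noise. We know of no earlier valid theorem that covers almost all weights of the unmodified LSTM or of stacked networks.

**Control theory.** Passing from a rank condition to ergodicity is a classical method; see Meyn & Tweedie (2009, Chapter 7), Shirikyan (2017) and Chotard & Auger (2019). Theorem 1 is a version of it suited to our setting. Albertini & Dai Pra (1995) characterized forward accessibility for a single vanilla RNN layer. That is the closest predecessor of Theorem 2, whose new content is the LSTM and arbitrary depth. Our proof pulls back tangent vectors as in Jakubczyk & Sontag (1990), and separates units by their complex poles as in Fefferman (1994).

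## 2. Memory Property of Generic Recurrent Networks

### 2.1 Background

Let $\gamma(k)$ be the autocovariance of a stationary univariate process. The process has *long memory* if $\sum_{|k|\le n}\gamma(k)\to\infty$. The standard case is $\gamma(k)\sim Ck^{2d-1}$ with $C>0$ and memory parameter $d\in(0,1/2)$. It has *short memory* if $\gamma$ is absolutely summable with a positive sum. For vector processes we apply these terms to each coordinate.

A Markov chain with kernel $P$ is *geometrically ergodic* if there are a probability $\pi$ and $\rho<1$ such that $\rho^{-n}\|P^n(s,\cdot)-\pi\|\to0$ in total variation for every $s$. We call a state $s^*$ *attracting* if, for every $s$ and every neighborhood $O$ of $s^*$, we have $P^n(s,O)>0$ for all large $n$.

### 2.2 Stacked Recurrent Network Process

Consider the process
$$
y^{(t)}=G(s^{(t)})+\varepsilon^{(t)},\qquad s^{(t+1)}=\Phi(s^{(t)},y^{(t)}). \tag{1}
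$$
Here $\Phi:\mathbb R^D\times\mathbb R^p\to\mathbb R^D$ is continuously differentiable and $G$ is continuous. The errors are i.i.d., and $\varepsilon^{(t)}$ is independent of $s^{(t)}$ and the past. The state space is a closed set $\mathcal X\subseteq\mathbb R^D$ with $\Phi(\mathcal X\times\mathbb R^p)\subseteq\mathcal X$, and $P$ is the kernel of $\{s^{(t)}\}$. Geometric ergodicity of $P$ passes to the pair $(y^{(t)},s^{(t)})$ used by Zhao et al., because $y^{(t)}$ is drawn from $s^{(t)}$ by a fixed kernel.

An *RNN layer* with input $x$ updates its state $h\in\mathbb R^q$ by
$$
h^+=\tanh(a),\qquad a=Wh+Ux+b .
$$
An *LSTM layer* has pre-activations $a_\bullet=W_\bullet h+U_\bullet x+b_\bullet$ for $\bullet\in\{f,i,c,o\}$. With $\sigma$ the logistic function, it updates $(h,c)\in\mathbb R^{2q}$ by
$$
c^+=\sigma(a_f)\odot c+\sigma(a_i)\odot\tanh(a_c),\qquad h^+=\sigma(a_o)\odot\tanh(c^+).
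$$

A *stack* consists of $L\ge1$ layers of the same type and arbitrary widths. The first layer receives $y^{(t)}$, and each later layer receives the new vector $h^+$ of the layer below. The state $s$ collects the states of all layers, and $\mathcal X$ is the set where all $h$-coordinates lie in $[-1,1]$. The output map $G$ is any continuous function of the $h$-coordinates. The case $L=1$ gives the tanh RNN and LSTM processes of Zhao et al.

Let $e_j$ denote the $j$th coordinate vector.

**Definition 1.** An RNN layer is *regular* if $W$ is invertible, the entries of $\omega=Ue_1$ are nonzero with distinct absolute values, and $W^{-1}\omega$ has no zero entry.

For an LSTM layer put $\alpha=U_fe_1$, $\beta=U_ie_1$ and $\theta=2U_ce_1$. The layer is *regular* if:

- **(L1)** $W_o$ is invertible, and neither $U_oe_1$ nor $(U_c-W_cW_o^{-1}U_o)e_1$ has a zero entry;
- **(L2)** none of the $3q$ entries of $\alpha,\beta,\theta$ is an integer multiple of another, and $\theta_j\ne\pm(\alpha_j-\beta_j)$ for all $j$.

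A stack is regular if all its layers are.

The regular weights form an open set. Its complement lies in countably many proper algebraic sets, so it has Lebesgue measure zero. Regularity does not involve the biases or the output map, and it is preserved when all weights are multiplied by a nonzero constant.

### 2.3 Memory Property of Stacked Processes

**Assumption 1.** The error $\varepsilon^{(t)}$ has a Lebesgue density, and $E\|\varepsilon^{(t)}\|^2<\infty$.

Zhao et al. also require the density to be continuous and positive everywhere. Assumption 1 allows bounded errors of arbitrarily small size.

Write $\varphi_n(s,u)$ for the state reached from $s$ by applying $\Phi$ with the inputs $u=(u_1,\dots,u_n)$. We call $\Phi$ *accessible* if there is an $N$ such that, for every $s\in\mathcal X$, the Jacobian $\partial_u\varphi_N(s,u)$ has rank $D$ for almost every $u$.

**Theorem 1.** *Let Assumption 1 hold and let $\Phi$ be accessible. Suppose that a continuous $V:\mathcal X\to[1,\infty)$ with compact sublevel sets satisfies*
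$$
PV\le\lambda V+b,\qquad \|G\|^2\le CV \tag{2}
$$
*for some constants $\lambda\in(0,1)$, $b$ and $C$.*

*(i) Process (1) has at least one, and only finitely many, ergodic stationary laws. There are $m\ge1$ and $\rho<1$ such that every stationary solution satisfies*
$$
\operatorname{Cov}(y^{(k)},y^{(0)})=\Gamma_{\rm per}(k)+O(\rho^k),\qquad k\to\infty, \tag{3}
$$
*where $\Gamma_{\rm per}$ is $m$-periodic. For an ergodic solution, $\Gamma_{\rm per}$ sums to zero over a period.*

*(ii) The chain is geometrically ergodic if and only if it has an attracting state. In that case $\Gamma_{\rm per}=0$.*

The growth condition of Zhao et al. implies (2) with $V=1+\|s\|^2$, when $s$ consists of their noiseless output and hidden state. Accessibility is harder to verify, since $D$ may be far larger than $p$ and the rank condition must hold at *every* state.

**Theorem 2.** *Every regular stack of RNN or LSTM layers is accessible, with $N=L(L+1)D$.*

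Together these give the main result.

**Theorem 3.** *Consider a regular stack of RNN or LSTM layers under Assumption 1.*

*(i) For every depth, the conclusions of Theorem 1 hold. In particular, no ergodic stationary solution has long memory, and no stationary solution has a coordinate with $\gamma(k)\sim Ck^{2d-1}$, $C>0$, $d\in(0,1/2)$.*

*(ii) If $L=1$ and the error law has support $\mathbb R^p$, the process is geometrically ergodic and every coordinate of its stationary output has short memory.*

The LSTM statement needs no rescaling of the inputs, and no deterministic bound keeping the forget gates away from one. All proofs are in Appendix A.

## 3. Networks without Short Memory

The two restrictions in Theorem 3, regularity and the use of one layer in part (ii), cannot simply be dropped.

**Theorem 4.** *Let Assumption 1 hold with $p=1$.*

*(i) For either layer type, every $L\ge2$ and all widths, there is a nonempty open set of regular weights and biases with more than one stationary law. For RNNs with a suitable linear output, there is another such open set on which $\Gamma_{\rm per}$ is nonconstant for some stationary solution.*

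*(ii) There are an RNN and an LSTM, each with one layer, two units and a linear output, with the following property. For every $d\in(0,1/2)$, the network has an ergodic stationary solution with $\gamma(k)\sim C_dk^{2d-1}$, where $C_d>0$.*

A stacked RNN has a bounded transition function. Part (i) therefore contradicts Theorem 1 of Zhao et al. on an open set of parameters. The networks in part (ii) satisfy the weight conditions of their Corollaries 1 and 2. These two networks have zero input weights, and their long memory is stored in a random initial state. The construction codes a renewal-reward process (Taqqu & Levy, 1986) into chaotic orbits, using a contraction argument in the style of Aubry & Abramovici (1990).

## 4. Conclusion

For almost all weights, a stationary RNN or LSTM autocovariance either decays exponentially or does not tend to zero at all. This holds at any depth and weight scale, although only the output is noisy. It fails for some exceptional weights.

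The rate $\rho$ depends on the network and the noise, and our proof gives no numerical bound on it. Slow decay over a long finite range of lags is thus not excluded. The proof also uses analytic activations and errors with a density, so ReLU networks and discrete outputs are not covered.

## A. Detailed Theoretical Results

Adding a constant to $G$, we may assume $E\varepsilon^{(t)}=0$. The letter $C$ denotes constants that may change from line to line.

### A.1 Proof of Theorem 1

**Step 1: $s\mapsto P^n(s,\cdot)$ is continuous in total variation for $n\ge N$.** It suffices to treat $n=N$. Let $f$ be the error density. Given $s^{(0)}=s$, the first $N$ outputs have density
$$
p_s(u)=\prod_{k=1}^N f\big(u_k-G(\varphi_{k-1}(s,u))\big),
$$
where $\varphi_k$ uses only the first $k$ inputs. The function $\Omega(a)=\|f(\cdot-a)-f\|_1$ is bounded and continuous, and $\Omega(0)=0$. Replacing one factor at a time gives
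$$
\|p_s-p_{s'}\|_1\le\sum_{k=0}^{N-1}\int\Omega\big(G(\varphi_k(s,u))-G(\varphi_k(s',u))\big)\,p_s(u)\,du .
$$
This tends to zero as $s'\to s$ by dominated convergence.

The measure $P^N(s',\cdot)$ is the image of $p_{s'}(u)\,du$ under $\varphi_N(s',\cdot)$, and taking images does not increase total variation. So it is enough to show that the image of $\chi(u)\,du$ is continuous at $s'=s$, for a family of functions $\chi$ whose span is dense in $L^1$.

Let $\partial_u\varphi_N(s,u_0)$ have rank $D$. For a suitable linear map $\Lambda$ into $\mathbb R^{pN-D}$, the map
$$
(s',u)\mapsto(s',\varphi_N(s',u),\Lambda u)
$$
is a $C^1$ diffeomorphism near $(s,u_0)$. Let $\chi$ be continuous and supported close to $u_0$. By change of variables, the image of $\chi(u)\,du$ under $u\mapsto(\varphi_N(s',u),\Lambda u)$ has a density that is jointly continuous in $s'$ and its argument. Its support lies in a fixed compact set for $s'$ near $s$. This image and its first marginal are therefore continuous in total variation.

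The full-rank points $u_0$ form an open set with null complement. By a partition of unity, these functions $\chi$ span a dense subspace of $L^1$.

**Step 2: spectral decomposition.** Put $w=\sqrt V$. Let $\mathcal B$ be the Banach lattice of complex measurable functions with $\|\psi\|_w=\sup|\psi|/w<\infty$. With $b_0^2=b/(1-\lambda)$, condition (2) and Jensen's inequality give
$$
P^nV\le\lambda^nV+b_0^2,\qquad P^nw\le\lambda^{n/2}w+b_0. \tag{4}
$$
Hence $P$ is power bounded on $\mathcal B$. For $\|\psi\|_w\le1$, the Cauchy–Schwarz inequality gives
$$
|P^n\psi(s)-P^n\psi(s')|^2\le\|P^n(s,\cdot)-P^n(s',\cdot)\|\,\big(P^nV(s)+P^nV(s')\big).
$$
Let $K=\{w\le R\}$ and $n\ge N$. By Step 1 and the Arzelà–Ascoli theorem, $\mathbf 1_KP^n$ is a compact operator. By (4), $\mathbf 1_{K^c}P^n$ has norm at most $\lambda^{n/2}+b_0/R$, which is below one for large $R$.

Thus $P$ has essential spectral radius below one. Its spectrum on the unit circle consists of finitely many eigenvalues of finite multiplicity, and the rest lies in a smaller disc. Power boundedness excludes Jordan blocks on the circle.

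We use Lotz's theorem (Schaefer, 1974, Theorem V.4.9): for a positive power-bounded operator of spectral radius one on a Banach lattice, the spectrum on the unit circle is closed under integer powers. Here this set is finite, so it consists of $m$th roots of unity for some $m$. Its spectral projection $\Pi$ has finite rank, and for some $\rho<1$,
$$
\|P^n-\Pi P^n\|\le C\rho^n,\qquad \Pi P^m=P^m\Pi=\Pi. \tag{5}
$$
In particular $P^{mn}\to\Pi$ in operator norm, so $\Pi$ is a Markov kernel.

**Step 3: part (i).** For every $s$, the probability
$$
\frac1m\sum_{j=0}^{m-1}\Pi P^j(s,\cdot) \tag{6}
$$
is invariant. Let $\pi$ be any invariant probability. By (4), $\pi(V\wedge M)\le\pi\big((\lambda^nV+b_0^2)\wedge M\big)$. Letting $n$ and then $M$ tend to infinity gives $\pi V\le b_0^2$.

By (5), $\pi=\pi\Pi$, so the invariant probabilities lie in a finite-dimensional space. Distinct ergodic ones are mutually singular, hence finite in number.

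For a stationary solution and $k\ge1$,
$$
E\big[y^{(k)}y^{(0)\top}\big]=E\big[(P^{k-1}G)(s^{(1)})\,y^{(0)\top}\big].
$$
Replacing $P^{k-1}$ by $\Pi P^{k-1}$ gives an $m$-periodic sequence. The error is at most $C\rho^kE[w(s^{(1)})\|y^{(0)}\|]$, and this expectation is finite since $\pi V<\infty$. This proves (3). For an ergodic solution, the Cesàro means of the covariances tend to zero by the mean ergodic theorem. So $\Gamma_{\rm per}$ has mean zero.

**Step 4: part (ii).** If the chain is geometrically ergodic, every point in the support of $\pi$ is attracting.

Conversely, let $s^*$ be attracting and let $\psi$ be a real function in the range of $\Pi$. Then $P^m\psi=\psi$, so $\psi$ is bounded by (4) and continuous by Step 1. Fix $s$. The probability $\mu=\Pi(s,\cdot)$ is $P^m$-invariant, and for all $n$,
$$
E_\mu\big(\psi(s^{(mn)})-\psi(s^{(0)})\big)^2=2\mu(\psi^2)-2\mu(\psi P^{mn}\psi)=0 .
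$$
So for $\mu$-almost every $s'$ and all $n$, we have $\psi=\psi(s')$ almost surely under $P^{mn}(s',\cdot)$. Every neighborhood of $s^*$ has positive mass under these measures for large $n$. Continuity gives $\psi(s')=\psi(s^*)$, and hence $\psi(s)=\mu(\psi)=\psi(s^*)$.

The range of $\Pi$ thus consists of constants, so $\Pi(s,\cdot)$ does not depend on $s$. Now (5) gives geometric ergodicity and $\Gamma_{\rm per}=0$. ∎

### A.2 Proof of Theorem 2

All maps in this section are real analytic on the whole Euclidean space, and states range over $\mathbb R^D$. We repeatedly use that an analytic function that is not identically zero is nonzero on a dense open set of full measure. Subscripts on maps denote partial Jacobians.

Write $s=(v,z)$, where $v$ is the state of the first layer and $z$ is that of the remaining layers, absent if $L=1$. Then
$$
\Phi(s,u)=\big(F(v,u),H(z,x)\big),\qquad x=[F(v,u)]_h ,
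$$
where $H$ is the map of the remaining stack and $[\cdot]_h$ extracts the $h$-part. The matrix $\Phi_s$ is block triangular, with one diagonal block for each layer. Wherever it is invertible, the chain rule gives, for all vectors $e$ and $\xi$,
$$
\Phi_s^{-1}\Phi_ue=(F_v^{-1}F_ue,\;0), \tag{7}
$$
$$
\Phi_s^{-1}(\xi,0)=\big(F_v^{-1}\xi,\;-H_z^{-1}H_x[\xi]_h\big). \tag{8}
$$

For a regular RNN layer, $F_v=\operatorname{diag}(\operatorname{sech}^2a)\,W$ is always invertible. For an LSTM layer, factoring the update as $(h,c)\mapsto(a_o,c^+)\mapsto(h^+,c^+)$ gives
$$
\det F_v=\det W_o\prod_{j=1}^q\sigma(a_{f,j})\,\sigma'(a_{o,j})\tanh(c_j^+). \tag{9}
$$

A *track* of length $k$ and dimension $r$ consists of embedded $r$-dimensional submanifolds $M_0,\dots,M_k$ of $\mathbb R^D$, points $s_n\in M_n$, and inputs $u_1,\dots,u_k$. For $0\le n<k$ we require that:

- $\Phi(s_n,u_{n+1})=s_{n+1}$, and $\Phi_s(s_n,u_{n+1})$ is invertible;
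- $\Phi(s,u)\in M_{n+1}$ for all $(s,u)\in M_n\times\mathbb R^p$ near $(s_n,u_{n+1})$.

**Lemma 1.** *For a regular stack of $L$ layers, a track of length $2L$ has dimension $D$.*

*Proof.* Put $k=2L$. The manifolds have equal dimension. So for $(s,u)\in M_n\times\mathbb R^p$ near $(s_n,u_{n+1})$,
$$
\Phi_s^{-1}\,T_{\Phi(s,u)}M_{n+1}=T_sM_n,\qquad \Phi_s^{-1}\Phi_ue_1\in T_sM_n . \tag{10}
$$
We claim that $T_sM_n$ contains every vector $(\xi,0)$ when $n\le k-2$ and $s\in M_n$ is near $s_n$. We use inputs $u=u_{n+1}+\tau e_1$ with small $\tau$, and the following fact. If $1,\kappa_1,\dots,\kappa_q$ are linearly independent functions on an interval, then the differences $\kappa(\tau)-\kappa(\tau')$ span $\mathbb R^q$.

*RNN layers.* Let $\eta=W^{-1}\omega$. By (7) and (10), the constant vector $(\eta,0)$ is tangent to $M_n$ near $s_n$ for $n\le k-1$. For $n\le k-2$, pull this vector back from $M_{n+1}$ using (8). This gives
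$$
\big(W^{-1}[\cosh^2(a+\tau\omega)\odot\eta],\;-H_z^{-1}H_x\eta\big)\in T_sM_n ,
$$
where $a$ is the pre-activation at $\tau=0$. By (7) applied to $H$, we have $H_z^{-1}H_x\eta=(\tilde W^{-1}\tilde U\eta,0)$, where $\tilde W,\tilde U$ are the weights of the second layer. This vector does not depend on $\tau$.

The functions $1$ and $\cosh^2(a_j+\tau\omega_j)$, $j\le q$, are linearly independent, because the exponents $0,\pm2\omega_j$ are distinct. Since $\eta$ has no zero entry, taking differences in $\tau$ proves the claim.

*LSTM layers.* Let $\eta=W_o^{-1}U_oe_1$ and $\zeta_\bullet=U_\bullet e_1-W_\bullet\eta$. Matching the variations of $a_o$ and $c^+$ shows that $F_v^{-1}F_ue_1=(\eta,\kappa)$, where
$$
\kappa_j=\frac{\zeta_{f,j}c_j\sigma'(a_{f,j})+\zeta_{i,j}\sigma'(a_{i,j})\tanh a_{c,j}+\zeta_{c,j}\sigma(a_{i,j})\operatorname{sech}^2a_{c,j}}{\sigma(a_{f,j})}.
$$
As functions of $\tau$, the vectors $a_f$, $a_i$ and $2a_c$ are real affine with slopes $\alpha$, $\beta$ and $\theta$. Hence each $\kappa_j$ is meromorphic on $\mathbb C$. The function $1/\sigma$ is entire. The poles of the other factors have imaginary parts that are odd multiples of $\pi/\alpha_j$, $\pi/\beta_j$ or $\pi/\theta_j$, according to the pre-activation involved.

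Let $\tau_j$ be the pole of $\tanh a_{c,j}$ with imaginary part $\pi/\theta_j$. By (L2), all $\sigma(a_{f,l})$ and $\sigma(a_{i,l})$, and all $\tanh a_{c,l}$ with $l\ne j$, are holomorphic at $\tau_j$. Moreover $\sigma$ has no zeros, and $\zeta_{c,j}\neq0$ by (L1). So $\kappa_j$ has a double pole at $\tau_j$, while every other $\kappa_l$ is holomorphic there.

It follows that $1,\kappa_1,\dots,\kappa_q$ are linearly independent. Taking differences in (7) and (10), all cell directions of the first layer are tangent to $M_n$ near $s_n$ for $n\le k-1$.

Now let $n\le k-2$, and pull back the $j$th cell direction from $M_{n+1}$. Its $h$-part is zero, so (8) gives a tangent vector $((\eta^j,\kappa^j),0)$ with $F_v(\eta^j,\kappa^j)=(0,e_j)$. The $h$-part of this equation reads
$$
\sigma'(a_o)\odot\tanh(c^+)\odot W_o\eta^j+\sigma(a_{o,j})\operatorname{sech}^2(c_j^+)\,e_j=0 .
$$
By (9), no entry of $\tanh(c^+)$ vanishes. So $\eta^j$ is a nonzero multiple of $W_o^{-1}e_j$. These vectors span $\mathbb R^q$, and the claim follows.

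*Induction on $L$.* For $L=1$, the claim gives $r=D$. Let $L>1$ and let $D_1$ be the dimension of $v$. For $n\le k-2$, the projection of $M_n$ to the $z$-coordinates has constant rank $r-D_1$ near $s_n=(v_n,z_n)$. Its local image is a submanifold $Z_n$. Near $s_n$, the manifold $M_n$ lies in $\mathbb R^{D_1}\times Z_n$ and has the same dimension, so the two coincide there.

Put $x_n=[v_n]_h$ and let $n<k-2$. Since $F_v$ is invertible, every $x$ near $x_{n+1}$ equals $[F(v,u_{n+1})]_h$ for some $v$ near $v_n$. For $z\in Z_n$ near $z_n$ we have $(v,z)\in M_n$, and therefore $H(z,x)\in Z_{n+1}$. Also $H_z$ is invertible at $(z_n,x_{n+1})$. So the $Z_n$ form a track of length $2L-2$ for $H$, and induction gives $r-D_1=D-D_1$. ∎

To construct tracks for LSTMs, we must show that the cell states in (9) do not vanish identically. This takes some work in the upper layers, whose inputs cannot be chosen freely. Let $x_\ell(v,u)$ be the new hidden vector of layer $\ell$ when the first $\ell$ layers have state $v$ and the stack receives $u$. Put $x_0=u$.

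**Lemma 2.** *Consider a regular LSTM stack, $0\le\ell\le L$, and vectors $\mu_1,\dots,\mu_K$ with distinct first coordinates. For all $v$ in a dense open set, the functions $u\mapsto\exp(\mu_j^\top x_\ell(v,u))$ are linearly independent.*

*Proof.* By analyticity in $v$, it suffices to find one $v$ and inputs $u_1,\dots,u_K$ with
$$
\det\big[\exp(\mu_j^\top x_\ell(v,u_k))\big]_{j,k}\ne0 .
$$
We use induction on $\ell$. For $\ell=0$, the inputs $u_k=(k-1)e_1$ give a Vandermonde determinant.

Let $\ell\ge1$. Apply the induction hypothesis to two vectors: zero, and the first row of $U_f$ in layer $\ell$, whose first coordinate is $\alpha_1\neq0$. This gives a state of the lower layers for which the first forget gate of layer $\ell$, with $h=0$, is a nonconstant continuous function of $u$. Choose inputs $u_k$ at which it takes values $0<f_1<\dots<f_K$.

Give layer $\ell$ the state $(h,c)=(0,te_1)$. Only the first coordinate of $x_\ell$ depends on $t$, and the determinant becomes
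$$
\Delta(t)=\det\Big[B_{jk}\exp\big(\mu_{j1}o_k\tanh(tf_k+g_k)\big)\Big]_{j,k}
$$
with constants $B_{jk}>0$, $o_k>0$ and $g_k\in\mathbb R$. We show by induction on $K$ that no determinant of this form vanishes for all real $t$. The case $K=1$ is clear.

For $K>1$, expand along the last column. Up to sign, the cofactors have the same form, so none is identically zero. They are holomorphic in the strip $|\operatorname{Im}t|<\pi/(2f_{K-1})$. This strip contains $t_0=(\sqrt{-1}\,\pi/2-g_K)/f_K$.

At $t=t_0+\delta$ with $\delta>0$, the last column has entries $B_{jK}\exp(\mu_{j1}o_K\coth(f_K\delta))$. As $\delta\downarrow0$, the modulus of each cofactor stays bounded and is at least a fixed power of $\delta$. The term with the largest $\mu_{j1}$ therefore dominates, and $\Delta(t_0+\delta)\neq0$ for small $\delta$. Since $\Delta$ is holomorphic on the strip minus a discrete set, it cannot vanish on all of $\mathbb R$. ∎

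**Lemma 3.** *Consider a regular LSTM stack started at $s$. Suppose that $\ell=1$, or that the states of the first $\ell-1$ layers reachable at time $n$ include a nonempty open set. Then no cell coordinate of layer $\ell$ in $\varphi_{n+1}(s,\cdot)$ is identically zero.*

*Proof.* Let $\nu_f,\nu_i,\nu_c$ be the $j$th rows of $U_f,U_i,2U_c$ in layer $\ell$. By (L2), the six vectors
$$
0,\quad-\nu_f,\quad-\nu_i,\quad\nu_c,\quad\nu_c-\nu_f,\quad\nu_c-\nu_i
$$
have distinct first coordinates. By Lemma 2, we can fix the first $n$ inputs so that the six corresponding exponentials of $x_{\ell-1}$ are linearly independent functions of the next input.

Up to positive constants, these functions are $1,E_f,E_i,E_c,E_fE_c,E_iE_c$, where $E_f=e^{-a_{f,j}}$, $E_i=e^{-a_{i,j}}$ and $E_c=e^{2a_{c,j}}$. If $c_j^+=0$ for every next input, clearing denominators gives
$$
c_j(1+E_i)(E_c+1)+(1+E_f)(E_c-1)\equiv0 .
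$$
The coefficient of $E_fE_c$ is one, which contradicts independence. ∎

*Proof of Theorem 2.* Fix $s$ and let $r_n$ be the maximal rank of $\partial_u\varphi_n(s,\cdot)$, with $r_0=0$. This rank is attained on a dense open set of full measure. We prove by induction on $L$ that $r_n=D$ for all $n\ge L(L+1)D$.

Put $n_0=L(L-1)D$. For $n\ge n_0$, the analytic function
$$
J_n=\det\Phi_s\big(\varphi_n(s,u_1,\dots,u_n),u_{n+1}\big)
$$
is not identically zero. For RNNs it never vanishes. For LSTMs, the induction hypothesis supplies the open sets required by Lemma 3, and then (9) applies to each layer. Choosing inputs at which $J_n\ne0$ and $\varphi_n$ has rank $r_n$, we get $r_{n+1}\ge r_n$ for $n\ge n_0$.

Suppose that $r_n=r_{n+2L}=r$ for some $n\ge n_0$. Choose one input sequence at which $\varphi_j(s,\cdot)$ has rank $r$ and $J_j\neq0$, for all $n\le j\le n+2L$. By the constant rank theorem, $\varphi_j(s,\cdot)$ is an open map from a neighborhood of the first $j$ inputs onto an embedded $r$-dimensional submanifold. Since $\varphi_{j+1}=\Phi(\varphi_j,u_{j+1})$, these submanifolds form a track of length $2L$. Lemma 1 gives $r=D$.

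So after time $n_0$, the rank rises at least once in every $2L$ steps until it reaches $D$. This happens by time $n_0+2LD=L(L+1)D$. ∎

### A.3 Proof of Theorem 3

**Part (i).** By Theorem 2, only (2) remains to be checked. The map $G$ is bounded on $\mathcal X$. For RNNs, $\mathcal X$ is compact and $V=1$ suffices.

For LSTMs, let $V=1+\|c\|_\infty$, where $c$ collects all cell states. All hidden vectors are bounded, so every forget gate in the step from $t$ to $t+1$ is at most $\bar f_t=\sigma(C+C\|\varepsilon^{(t)}\|)$. Hence
$$
\|c^{(t+1)}\|_\infty\le\bar f_t\|c^{(t)}\|_\infty+1. \tag{11}
$$
Since $\bar f_t<1$ is independent of $s^{(t)}$, we obtain $PV\le\lambda V+2$ with $\lambda=E\bar f_t<1$. Theorem 1 now applies.

For an ergodic solution, (3) shows that the partial sums of $\gamma$ are bounded, which excludes long memory. For any stationary solution, $\gamma(k)\to0$ forces the periodic part of $\gamma$ to vanish. The decay is then exponential, so $\gamma(k)\sim Ck^{2d-1}$ is impossible.

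**Part (ii).** For an RNN, apply the input $\tau e_1$. As $\tau\to\infty$, the new state tends to $s^*=\operatorname{sign}\omega$ from every initial state.

For an LSTM, apply $\tau e_1$ and then $-\tau e_1$. In each unit one of the two forget gates tends to zero. From every initial state, the resulting state therefore tends to $s^*=(h^*,c^*)$, where
$$
c_j^*=\big(\mathbf 1_{\{\alpha_j<0,\ \beta_j>0\}}-\mathbf 1_{\{\beta_j<0\}}\big)\operatorname{sign}\theta_j,\qquad h_j^*=\mathbf 1_{\{(U_oe_1)_j<0\}}\tanh c_j^* .
$$

The errors have full support, so every nonempty open set of finite input sequences has positive probability. In both cases $P^2(s,O)>0$ for every $s$ and every neighborhood $O$ of $s^*$. The same then holds for all $P^n$ with $n\ge2$. Thus $s^*$ is attracting, and the chain is geometrically ergodic.

It remains to show that $\sum_k\gamma(k)>0$. Fix one output coordinate and drop its index. By (5), $\psi=\sum_{k\ge0}P^k(G-\pi G)$ belongs to $\mathcal B$. Then
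$$
y^{(t)}-\pi G=\Delta_t+\psi(s^{(t)})-\psi(s^{(t+1)}),\qquad \Delta_t=\varepsilon^{(t)}+\psi(s^{(t+1)})-P\psi(s^{(t)}).
$$
The $\Delta_t$ are stationary square-integrable martingale differences. Hence
$$
\sum_{k\in\mathbb Z}\gamma(k)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t<n}y^{(t)}=E\Delta_0^2 .
$$
We have $V(s^{(1)})\le V(s^{(0)})+1$, by (11) in the LSTM case. So $E\Delta_0^2=0$ would imply $|\varepsilon^{(0)}|\le Cw(s^{(0)})$ almost surely. This is impossible, because $\varepsilon^{(0)}$ is unbounded and independent of $s^{(0)}$. ∎

### A.4 Proof of Theorem 4

**Part (i).** Let $h$, and $c$ for an LSTM, belong to the first unit of the top layer. Since $L\ge2$, all inputs of this unit lie in $[-1,1]$. Each condition below defines a nonempty open set of parameters, which we intersect with the dense open set of regular ones.

For an RNN, let the self-weight $a$ satisfy $|a|>4$. Let the other weights and the bias of the unit have absolute values summing to less than one. If $|h|\ge1/2$, then $|h^+|\ge\tanh1>1/2$ and $h^+$ has the sign of $ah$.

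When $a>4$, the sets $\{h\ge1/2\}$ and $\{h\le-1/2\}$ are absorbing. By (6), each carries a stationary law.

When $a<-4$, a stationary law on $\{|h|\ge1/2\}$ satisfies $(-1)^kE[h^{(0)}h^{(k)}]\ge1/4$. Take the output $G=h$. Bessel's inequality gives $E[h^{(k)}\varepsilon^{(0)}]=E[h^{(0)}\varepsilon^{(-k)}]\to0$. So $\gamma(k)$ has no limit, and $\Gamma_{\rm per}$ is nonconstant.

For an LSTM, let the biases of the unit's input and output gates exceed the sums of the absolute values of their weights. Both gates then exceed $1/2$. Impose the RNN condition on the pre-activation $a_c$, with self-weight $a>20$. If $c\ge0$ and $h\ge1/10$, then $c^+\ge1/4$ and $h^+\ge\frac12\tanh\frac14>1/10$. So this set is absorbing, and the same argument applies to $\{c\le0,\ h\le-1/10\}$. Each carries a stationary law.

**Part (ii).** *The networks.* Put $\mathbf a=(K,1/K)^\top$ and $\mathbf v=(9,-6K)^\top$, and set all input weights to zero. Write $x_t$ for the noiseless output.

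For the RNN, take $W=\mathbf a\mathbf v^\top$, $b=0$ and $x=\mathbf v^\top h$. Then
$$
h^{(t+1)}=\tanh(\mathbf ax_t),\qquad x_{t+1}=T(x_t):=9\tanh(Kx_t)-6K\tanh(x_t/K).
$$
For the LSTM, take constant forget and input gates $\delta$ and a constant output gate $1/2$. Let $W_c=2\mathbf a\mathbf v^\top/\delta$, $b_c=0$ and $x=2\mathbf v^\top h/\delta$. Bounded two-sided trajectories are then given by
$$
c^{(t+1)}=\delta\sum_{k\ge0}\delta^k\tanh(\mathbf ax_{t-k}),\qquad x_{t+1}=\delta^{-1}\mathbf v^\top\tanh(c^{(t+1)}).
$$
In both cases, a solution of the scalar recursion determines a trajectory of the network.

Let $J=[-2,-1]\cup[1,2]$. As $K\to\infty$, $T(x)\to9\operatorname{sign}x-6x$ in $C^1(J)$. For fixed $K$ and $\delta\to0$, the LSTM expression for $x_{t+1}$ and its derivative in $x_t$ tend uniformly to $T(x_t)$ and $T'(x_t)$. Its derivative in $x_{t-k}$ is bounded by $C_K\delta^k$ everywhere.

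Choose $K$ large and then $\delta$ small. On $J^{\mathbb Z}$, both recursions take the form
$$
x_{t+1}=9\operatorname{sign}x_t-6x_t+R_t(x), \tag{12}
$$
where $R_t(x)=R(x_t,x_{t-1},\dots)$ is odd and
$$
|R_t|\le1,\qquad|R_t(x)-R_t(\tilde x)|\le\sum_{k\ge0}4^{-k}|x_{t-k}-\tilde x_{t-k}| .
$$
A change of $x_t$ between the two components of $J$ is covered by $|R_t|\le1$, since they are at distance two.

*Coding sign sequences.* For $\xi\in\{\pm1\}^{\mathbb Z}$, define
$$
(A_\xi x)_t=\big(9\xi_t-x_{t+1}+R_t(x)\big)/6 .
$$
This maps $J^{\mathbb Z}$ into $\prod_t\xi_t[1,2]$. In the complete metric $\sup_t2^{-|t|}|x_t-\tilde x_t|$, it has Lipschitz constant at most $(2+\sum_{k\ge0}2^{-k})/6=2/3$.

Its unique fixed point $x(\xi)$ has signs $\xi$, so it solves (12). By uniqueness, the map $\xi\mapsto x(\xi)$ is odd and commutes with shifts. In particular, $\xi\equiv1$ gives a constant sequence $x^*\in[1,2]$. If $\xi$ and $\tilde\xi$ agree on $[-n,n]$, then $A_\xi$ and $A_{\tilde\xi}$ differ by at most $3\cdot2^{-n}$ in the metric. Therefore
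$$
|x_0(\xi)-x_0(\tilde\xi)|\le9\cdot2^{-n}. \tag{13}
$$

*The stationary solution.* Partition $\mathbb Z$ into blocks by a stationary renewal process. Let the block length $\Lambda$ satisfy $\Pr(\Lambda>j)=(j+1)^{2d-2}$ for $j\ge0$, so that $E\Lambda<\infty$. Give the blocks independent fair signs, independent also of the errors. The resulting sign sequence $\xi$ is stationary and ergodic. So $x(\xi)$ defines an ergodic stationary solution of (1), with $Ex_t=0$.

The probability that $0,\dots,k$ lie in one block is
$$
p_k=\frac1{E\Lambda}\sum_{j\ge k}\Pr(\Lambda>j)\sim\frac{k^{2d-1}}{(1-2d)E\Lambda}.
$$
Take $k$ large and $n=\lceil2\log_2k\rceil$. Let $\bar x_t$ be the value of $x_t$ after all signs outside $[t-n,t+n]$ are replaced by $\xi_t$. It is an odd function of the signs in that window, and $|\bar x_t-x_t|\le9k^{-2}$ by (13).

Condition on the partition. If no block meets both the window around $0$ and the window around $k$, then $\bar x_0\bar x_k$ has conditional mean zero. Some block meets both with probability $p_{k-2n}$. One block contains both with probability $p_{k+2n}$, and then $\bar x_0\bar x_k=(x^*)^2$. Since the errors are independent of $\xi$,
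$$
\gamma(k)=E[x_0x_k]=(x^*)^2p_{k+2n}+O(p_{k-2n}-p_{k+2n})+O(k^{-2})\sim(x^*)^2p_k .
$$
This is the required asymptotic, with $C_d=(x^*)^2/((1-2d)E\Lambda)$. ∎
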